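# A short proof of consistency of the tie-respecting bootstrap for eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Lee, Park and Paul (2009) found the joint limit law of empirical covariance eigenvalues in the presence of ties, and stated that their tie-respecting bootstrap (TRB) estimates this law consistently. We give a short proof covering both the sample and the bootstrap, for vector and functional data. All the perturbation theory is contained in one identity for a quadratic form, and only finite-dimensional central limit theorems are used. The printed consistency theorem has a slip in its centring, and its assertion about total variance is false in general, as we show by example. We prove the correctly centred assertion about eigenvalues under the original hypotheses. Under the same hypotheses, the whole joint limit holds if the bootstrap total variance is computed from the unrescaled data. An additional condition, automatic for vector data with correctly identified ties, makes even this change unnecessary.

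## 1. Introduction

Ties among the eigenvalues of a covariance operator make the ordinary bootstrap inconsistent; see Beran and Srivastava (1985) and Dümbgen (1993). Hall, Lee, Park and Paul (2009), henceforth HLPP, proposed a remedy: locate the ties, rescale the principal component scores so that those ties become exact, and then resample. Their Theorem 1 gives the limit law of the empirical eigenvalues. Their main result, Theorem 3, asserts that the TRB has the same limit.

HLPP derive both results from a perturbation lemma whose proof is deferred to a longer manuscript. Its constants depend on the spacings among the eigenvalues of an auxiliary matrix, which is random in the applications. We instead complete a square in the min–max formula. This treats every block of tied eigenvalues in one step, in any dimension, with no reference to those spacings. Three variance calculations then give a linearization that serves for the sample and the resample alike. Finally, Bessel's inequality controls the rescaled scores of high index, however badly their ties have been diagnosed.

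HLPP's Theorem 3 cannot be proved word for word, because it is false as printed. The centring must be corrected, and the total-variance coordinate can diverge. Sections 3.2 and 3.3 state exactly what holds. The proofs of the limit theorems occupy Sections 4.1–4.3. Section 4.4 concerns only the scope of the total-variance assertion.

The limit theory for functional data goes back to Dauxois, Pousse and Romain (1982), who used perturbation of spectral projections and a central limit theorem for operators. The simplest earlier route known to us is that of Eaton and Tyler (1991), for matrices. It rests on Wielandt's inequality, which splits the spectrum in two and must be iterated to isolate an interior block. Carlsson (2018, Section 2) gives another short argument for matrices, using a similarity transformation and Geršgorin's theorem. Our argument needs no such intermediate theorem, no iteration and no expansion of eigenvectors or projections.

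We claim no novelty for the form of our perturbation bound. It is a quadratic residual bound, like those of Mathias (1998) and Li and Li (2005). It is especially close to Colin de Verdière's (1986) lemma on small eigenvalues, whose proof in Abatangelo, Léna and Musolino (2022, Appendix B) first compares eigenspaces and then Rayleigh quotients. Bae and Polonik (2026, Theorem 3.10) obtain finer, weighted bounds at greater length. Completing a square to absorb a cross term is a standard device, as is treating the bootstrap as a triangular array, and (2.2) below is the familiar leverage bound from regression. Our contribution is the direct proof assembled from these ideas, together with the correction concerning total variance.

## 2. Methodology

### 2.1. Background and notation

Let $X,X_1,X_2,\ldots$ be independent and identically distributed in a real, separable, infinite-dimensional Hilbert space. Vector data are included by appending zero coordinates. For operators, $\|\cdot\|$ is the operator norm and $\lambda_j(\cdot)$ is the $j$th largest eigenvalue. Write the covariance operator and its estimator as
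$$
K=\sum_j\theta_j\,\psi_j\otimes\psi_j,\qquad
\widehat K=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X)=\sum_j\hat\theta_j\,\hat\psi_j\otimes\hat\psi_j,
$$
with non-increasing eigenvalues and orthonormal eigenvectors. The scores are
$$
\xi_j=\langle X-EX,\psi_j\rangle,\qquad \xi_{ij}=\langle X_i-EX,\psi_j\rangle,\qquad \hat\xi_{ij}=\langle X_i-\bar X,\hat\psi_j\rangle .
$$
Let $r\le n-1$ be the rank of $\widehat K$. For $j,l\le r$,
$$
\sum_{i=1}^n\hat\xi_{ij}=0,\qquad \frac1n\sum_{i=1}^n\hat\xi_{ij}\hat\xi_{il}=\hat\theta_j\,1\{j=l\}. \tag{2.1}
$$
Thus the $n\times r$ matrix with entries $\hat\xi_{ij}/(n\hat\theta_j)^{1/2}$ has orthonormal columns. By Bessel's inequality its rows have length at most 1, that is,
$$
\sum_{j\le r}\hat\xi_{ij}^2/\hat\theta_j\le n\qquad\text{for each } i. \tag{2.2}
$$

### 2.2. Tie diagnostics

Let $\mathcal J_1,\mathcal J_2,\ldots$ be the successive maximal blocks of indices on which $\theta_j$ is constant, and let $\nu\le\infty$ be their number. For $k<\nu$ the block $\mathcal J_k$ is finite, and its last index $m_k$ satisfies $\theta_{m_k}>\theta_{m_k+1}\ge0$.

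A *tie diagnostic* is any data-dependent partition of the positive integers into successive intervals $\widehat{\mathcal J}_1,\widehat{\mathcal J}_2,\ldots$. HLPP's requirement on it, their (4.7), is
$$
P(\widehat{\mathcal J}_\ell=\mathcal J_\ell\text{ for }1\le \ell\le k)\to1. \tag{2.3}
$$

A *threshold diagnostic* puts $j$ and $j+1$ in the same block exactly when $\hat\theta_j-\hat\theta_{j+1}<\hat z$, where $\hat z\to0$ and $n^{1/2}\hat z\to\infty$ in probability. If $E\|X\|^4<\infty$, it satisfies (2.3) for every $k<\nu$, since $\sup_j|\hat\theta_j-\theta_j|\le\|\widehat K-K\|=O_p(n^{-1/2})$.

### 2.3. The tie-respecting bootstrap

For $j\le r$, let $\tilde\theta_j$ be the average of the positive $\hat\theta_l$ with $l$ in the same estimated block as $j$. For $j>r$, put $\tilde\theta_j=0$. The sequence $\tilde\theta_j$ is non-increasing and sums to $\operatorname{tr}\widehat K$. Define
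$$
\tilde\xi_{ij}=(\tilde\theta_j/\hat\theta_j)^{1/2}\hat\xi_{ij}\quad(j\le r),\qquad \tilde X_i=\sum_{j\le r}\tilde\xi_{ij}\hat\psi_j,
$$
and set $\tilde\xi_{ij}=0$ for $j>r$. (HLPP write $n$ in place of $r$. Since $\hat\theta_n=0$, we use $r$ to avoid division by zero.) By (2.1), the uniform distribution on $\tilde X_1,\ldots,\tilde X_n$ has mean zero and covariance $\widetilde K=\sum_j\tilde\theta_j\,\hat\psi_j\otimes\hat\psi_j$.

Draw $I_1,\ldots,I_n$ independently and uniformly from $\{1,\ldots,n\}$. The TRB resample is $X_i^*=\bar X+\tilde X_{I_i}$. Its empirical covariance is $\widehat K^*$, with eigenvalues $\hat\theta_j^*$. The same indices give the ordinary resample $X_{I_1},\ldots,X_{I_n}$, whose empirical covariance is $\widehat K^\dagger$.

## 3. Theoretical properties

### 3.1. Limit law of the empirical eigenvalues

We assume that
$$
E\|X\|^4<\infty, \tag{3.1}
$$
which follows from HLPP's condition (4.2) by the Cauchy–Schwarz inequality. Fix $1\le k<\nu$ and put $m=m_k$.

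For a symmetric $m\times m$ matrix $B$, let $\Lambda(B)\in\mathbb R^m$ list the eigenvalues of the diagonal blocks of $B$ indexed by $\mathcal J_1,\ldots,\mathcal J_k$, in non-increasing order within each block. (The increasing order in HLPP is a misprint.) Let $(N,Z_0)$ be centred Gaussian, with the same covariance as
$$
\bigl((\xi_j\xi_l)_{j,l\le m},\ \|X-EX\|^2\bigr), \tag{3.2}
$$
and put $(Z_1,\ldots,Z_m)=\Lambda(N)$. Let $M_0=n^{1/2}\sum_j(\hat\theta_j-\theta_j)$.

**Theorem 1** (HLPP, Theorem 1)**.** *Under (3.1), the variables $n^{1/2}(\hat\theta_j-\theta_j)$, $j\le m$, and $M_0$ converge jointly in distribution to $Z_1,\ldots,Z_m$ and $Z_0$.*

### 3.2. Consistency of the tie-respecting bootstrap

There are two bootstrap versions of $M_0$:
$$
M_0^*=n^{1/2}\operatorname{tr}(\widehat K^*-\widehat K),\qquad M_0^\dagger=n^{1/2}\operatorname{tr}(\widehat K^\dagger-\widehat K).
$$
HLPP use the first.

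**Theorem 2** (HLPP, Theorem 3, corrected)**.** *Assume (3.1) and (2.3).*

*(a) Given the data, the joint law of $n^{1/2}(\hat\theta_j^*-\tilde\theta_j)$, $j\le m$, and $M_0^\dagger$ converges weakly, in probability, to that of $Z_1,\ldots,Z_m$ and $Z_0$.*

*(b) The same holds with $M_0^*$ in place of $M_0^\dagger$, if (2.3) holds for every $k<\nu$ and, for some constant $C>0$,*
$$
\varepsilon_n:=n\max_j\,(\tilde\theta_j-C\hat\theta_j)_+\to0\quad\text{in probability}. \tag{3.3}
$$

Part (a) assumes nothing about the diagnostic beyond the $k$th block. HLPP's confidence intervals use the block averages $\tilde\theta_j^*$ of the $\hat\theta_j^*$. Averaging in Theorems 1 and 2 shows that $n^{1/2}(\tilde\theta_j^*-\tilde\theta_j)$ and $n^{1/2}(\tilde\theta_j-\theta_j)$, $j\le m$, have the same joint normal limit. The delta method extends this to proportions of explained variance, with $\operatorname{tr}\widehat K^\dagger$ as the bootstrap denominator, or $\operatorname{tr}\widehat K^*$ under (b).

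HLPP print the centring $\hat\theta_j$ rather than $\tilde\theta_j$. This is harmless for an untied eigenvalue, but it cannot be right at a tie. It shifts the conditional law by $n^{1/2}(\tilde\theta_j-\hat\theta_j)$. For standard bivariate normal data and $j=1$, Theorem 1 shows that this shift converges in law to $(Z_2-Z_1)/2$, which is almost surely non-zero.

### 3.3. The total variance

Suppose $K$ has finite rank, as it does for vector data. Then (2.3) with $k=\nu-1$ implies (3.3) with $C=2$, so part (b) needs no extra assumption. In infinite dimensions, (3.3) holds for regularly spaced eigenvalues but cannot be omitted. Put $d_j=\theta_j-\theta_{j+1}$.

**Proposition.** *(a) Assume (3.1), that $r=n-1$ almost surely for every $n$, and that for some constant $C_0$ we have $\theta_i\le C_0\theta_j$ whenever $i\le j$ and $0<d_i\le2d_j$. Then every threshold diagnostic satisfies (3.3).*

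*(b) There exist a random function on $[0,1]$, with bounded covariance kernel and $\int E(X^4)<\infty$, and a threshold diagnostic, for which $|M_0^*|\to\infty$ in probability.*

The spacing condition in (a) holds, for example, if the $k$th distinct eigenvalue is $k^{-a}$ or $e^{-ak}$. The example in (b) meets every hypothesis of HLPP's Theorem 3, for every $k$. It works because averaging can greatly magnify a score that has small variance and large kurtosis.

## 4. Technical arguments

Besides the strong law and the multivariate central limit theorem, we use two standard results.

The first is the min–max principle. For a symmetric matrix, or a compact positive semi-definite operator, $B$,
$$
\lambda_j(B)=\max_{\dim L=j}\ \min_{x\in L,\ \|x\|=1}\langle x,Bx\rangle=\min_{\dim L=j-1}\ \sup_{x\perp L,\ \|x\|=1}\langle x,Bx\rangle .
$$
It implies $|\lambda_j(B)-\lambda_j(B')|\le\|B-B'\|$. In particular, $\Lambda$ is Lipschitz.

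The second is the bootstrap central limit theorem for a mean (Bickel and Freedman (1981), Section 2). If $V_1,V_2,\ldots$ are independent and identically distributed in $\mathbb R^d$ with finite covariance $\Sigma$, then for almost every sample sequence the conditional law of $n^{-1/2}\sum_{i\le n}(V_{I_i}-V_i)$ converges to $N(0,\Sigma)$.

### 4.1. Preliminary lemmas

**Lemma 1.** *Let $A=\sum_j a_j\,\phi_j\otimes\phi_j$, with $a_1\ge a_2\ge\cdots$ and orthonormal $\phi_j$, and $A+D$ be compact and positive semi-definite. Suppose that $a_{p+1}=\cdots=a_{p+q}=a$, and that every other $a_j$ is at distance at least $g>0$ from $a$. Let $P$ be the projection onto the span of $\phi_{p+1},\ldots,\phi_{p+q}$, and let $\mu_1\ge\cdots\ge\mu_q$ be the eigenvalues of $PDP$ on that span. If $\|D\|\le g/4$, then*
$$
|\lambda_{p+j}(A+D)-a-\mu_j|\le 2\|DP\|^2/g,\qquad 1\le j\le q .
$$

*Proof.* Write a unit vector as $x=u+v$, with $u=Px$. Since $Au=au$,
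$$
\langle x,(A+D)x\rangle-a-\mu_j=\langle u,(D-\mu_j)u\rangle+2\langle v,Du\rangle+\langle v,(A-a+D-\mu_j)v\rangle. \tag{4.1}
$$
Here $|\langle v,Du\rangle|\le\|DP\|\,\|v\|$ and $\|D-\mu_j\|\le g/2$. Let $e_1,\ldots,e_q$ be orthonormal eigenvectors for $\mu_1,\ldots,\mu_q$, and put $L_j=\operatorname{span}(\phi_1,\ldots,\phi_p,e_1,\ldots,e_j)$.

If $x\in L_j$, the first term on the right of (4.1) is non-negative, and $\langle v,(A-a)v\rangle\ge g\|v\|^2$. So (4.1) is at least
$$
\tfrac12g\|v\|^2-2\|DP\|\,\|v\|\ \ge\ -2\|DP\|^2/g .
$$
If $x\perp L_{j-1}$, the first term is non-positive, and $\langle v,(A-a)v\rangle\le-g\|v\|^2$. In the same way, (4.1) is then at most $2\|DP\|^2/g$. Since $\dim L_j=p+j$, the two min–max formulae give the result. ∎

In the next lemma, $Y$ and all the quantities attached to it may depend on $n$.

**Lemma 2.** *Let $Y$ have mean zero and covariance $A=\sum_ja_j\,\phi_j\otimes\phi_j$, with $a_1\ge a_2\ge\cdots$ and orthonormal $\phi_j$. Let $\widehat A$ be the empirical covariance of independent copies $Y_1,\ldots,Y_n$, and put $S=n^{-1}\sum_i(Y_i\otimes Y_i-A)$. Suppose that*

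1. *$E\|Y\|^4=o(n)$;*
2. *$E\langle Y,\phi_j\rangle^4=O(1)$ for $j\le m$;*
3. *$a_j$ is constant on each of $\mathcal J_1,\ldots,\mathcal J_k$, and $\liminf_n(a_j-a_{j+1})>0$ for $j=m_1,\ldots,m_k$.*

*Then*
$$
\bigl(\lambda_j(\widehat A)-a_j\bigr)_{j\le m}=\Lambda\bigl((\langle\phi_j,S\phi_l\rangle)_{j,l\le m}\bigr)+o_p(n^{-1/2}). \tag{4.2}
$$
*Under condition 1 alone,*
$$
\operatorname{tr}(\widehat A-A)=\operatorname{tr}S+o_p(n^{-1/2}). \tag{4.3}
$$

*Proof.* We have $D:=\widehat A-A=S-\bar Y\otimes\bar Y$. Each of $\bar Y$, $S$ and $S\phi_j$ is an average of independent centred terms. Computing variances, in the Hilbert–Schmidt norm for $S$, and using the Cauchy–Schwarz inequality, we get
$$
\begin{aligned}
E\|\bar Y\|^2&=n^{-1}E\|Y\|^2=o(n^{-1/2}),\\
E\|S\|^2&\le n^{-1}E\|Y\|^4=o(1),\\
E\|S\phi_j\|^2&\le n^{-1}E\{\|Y\|^2\langle Y,\phi_j\rangle^2\}=o(n^{-1/2})\qquad(j\le m).
\end{aligned}
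$$
The first line gives (4.3) and $\|D-S\|=o_p(n^{-1/2})$. Hence $\|D\|=o_p(1)$, and for each of the $k$ blocks, $\|DP\|^2\le\sum_{j\le m}\|D\phi_j\|^2=o_p(n^{-1/2})$. Lemma 1 now gives (4.2) with $D$ in place of $S$. Since $\Lambda$ is Lipschitz, (4.2) follows. ∎

From now on we take $EX=0$, without loss of generality.

### 4.2. Proof of Theorem 1

Apply Lemma 2 with $Y=X$. By the central limit theorem for (3.2), the matrix $n^{1/2}(\langle\psi_j,S\psi_l\rangle)_{j,l\le m}$ and $n^{1/2}\operatorname{tr}S$ converge jointly to $(N,Z_0)$. The theorem follows because $\Lambda$ is continuous and positively homogeneous. ∎

### 4.3. Proof of Theorem 2

For a data-dependent array $f_1,\ldots,f_n$, put
$$
G[f_i]=n^{-1/2}\sum_{i=1}^n(f_{I_i}-f_i),\qquad |f_i|_n=\Bigl(\frac1n\sum_{i=1}^nf_i^2\Bigr)^{1/2}.
$$
Write $f_i\approx h_i$ if $|f_i-h_i|_n\to0$. Given the data, $G[f_i]$ has mean zero and variance at most $|f_i|_n^2$. Thus $f_i\approx h_i$ implies $G[f_i]=G[h_i]+o_p(1)$.

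It suffices to show that every subsequence has a further subsequence along which the conditional laws converge almost surely to the stated limit. We may therefore assume that, almost surely, $\bar X\to0$, $\|\widehat K-K\|\to0$, and the first $k$ estimated blocks are eventually correct. It is also almost sure that $n^{-1}\sum_i\|X_i\|^4=O(1)$, that every $X_i$ lies in the closure of the range of $K$, and that, conditionally,
$$
\bigl((G[\xi_{ij}\xi_{il}])_{j,l\le m},\ G[\|X_i\|^2]\bigr)\to(N,Z_0)\quad\text{in distribution}. \tag{4.4}
$$
Fix a data sequence with all these properties, and put $T=\sup_n\operatorname{tr}\widehat K<\infty$. Only the indices $I_i$ are now random.

**Part (a).** We check the conditions of Lemma 2 for $Y$ uniform on $\tilde X_1,\ldots,\tilde X_n$. Then $A=\widetilde K$, $\phi_j=\hat\psi_j$ and $\widehat A=\widehat K^*$.

*Condition 3.* The ties hold by construction. The gaps persist because $\tilde\theta_j\to\theta_j$ for $j\le m$, while $\tilde\theta_{m+1}\le\hat\theta_{m+1}\to\theta_{m+1}$.

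*Condition 2.* For $j\le m$ we have $\hat\theta_j\hat\psi_j=K\hat\psi_j+o(1)$ and $\hat\theta_j\to\theta_j>0$. As $K$ is compact, every subsequence has a further one along which $\hat\psi_1,\ldots,\hat\psi_m$ converge to orthonormal eigenvectors for $\theta_1,\ldots,\theta_m$. The data being fixed, it suffices to argue along such subsequences. The limits differ from $\psi_1,\ldots,\psi_m$ by orthogonal transformations within blocks. These leave $\Lambda((G[\xi_{ij}\xi_{il}])_{j,l\le m})$ unchanged, so we may take the limits to be the $\psi_j$. Then $\hat\xi_{ij}$ and $\tilde\xi_{ij}$ both equal $\xi_{ij}+o(1)(1+\|X_i\|)$, uniformly in $i$. Hence
$$
\tilde\xi_{ij}\tilde\xi_{il}\approx\xi_{ij}\xi_{il}\approx\hat\xi_{ij}\hat\xi_{il}\qquad(j,l\le m), \tag{4.5}
$$
and in particular $n^{-1}\sum_i\tilde\xi_{ij}^4=O(1)$.

*Condition 1.* Fix any $s$ with $\theta_s>0$. By (2.2), for large $n$,
$$
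\|\tilde X_i\|^2=\sum_{j\le r}\tilde\theta_j\,\hat\xi_{ij}^2/\hat\theta_j\le (T/\hat\theta_s)\|X_i-\bar X\|^2+n\tilde\theta_{s+1}.
$$
The first term on the right is $O(n^{1/2})$ uniformly in $i$, since $\sum_i\|X_i\|^4=O(n)$. If $K$ has finite rank, take $s$ to be that rank; the second term then vanishes. Otherwise $s$ may be arbitrarily large, and $\tilde\theta_{s+1}\le T/s$ by monotonicity. In either case $\max_i\|\tilde X_i\|^2=o(n)$, and so
$$
E\|Y\|^4\le T\max_i\|\tilde X_i\|^2=o(n).
$$

Now (4.2) and (4.5) give
$$
n^{1/2}(\hat\theta_j^*-\tilde\theta_j)_{j\le m}=\Lambda\bigl((G[\xi_{ij}\xi_{il}])_{j,l\le m}\bigr)+o_p(1).
$$
Applying (4.3) to the ordinary resample, and using $\|X_i-\bar X\|^2\approx\|X_i\|^2$, gives $M_0^\dagger=G[\|X_i\|^2]+o_p(1)$. Part (a) follows from (4.4).

**Part (b).** Since $\operatorname{tr}\widetilde K=\operatorname{tr}\widehat K$, (4.3) gives $M_0^*=G[\|\tilde X_i\|^2]+o_p(1)$. So we need only show that $\|\tilde X_i\|^2\approx\|X_i\|^2$. In choosing the subsequence and the data, we may also arrange that $\varepsilon_n\to0$, that each finite block is eventually correct, and that the strong law holds for $(\sum_{j>s}\xi_{ij}^2)^2$ for every $s$.

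Take $s=m_\ell$ with $\ell<\nu$. Let $R_i$, $\hat R_i$ and $\tilde R_i$ be the sums over $j>s$ of $\xi_{ij}^2$, $\hat\xi_{ij}^2$ and $\tilde\xi_{ij}^2$. The sum $\sum_{j\le s}\xi_{ij}^2$ does not depend on the choice of eigenbasis. Hence (4.5), with $s$ in place of $m$, gives
$$
\|\tilde X_i\|^2-\tilde R_i\approx\|X_i\|^2-R_i,\qquad \hat R_i\approx R_i .
$$
By (2.2) and (3.3), $0\le\tilde R_i\le C\hat R_i+\varepsilon_n$. Therefore
$$
\limsup_n\,\bigl|\,\|\tilde X_i\|^2-\|X_i\|^2\bigr|_n\le(C+1)\{E(R_1^2)\}^{1/2}.
$$
If $\nu<\infty$, the right side is zero for $\ell=\nu-1$. Otherwise it tends to zero as $\ell\to\infty$, by dominated convergence. ∎

### 4.4. Proof of the Proposition

**Part (a).** The assumptions force $\nu=\infty$ and $C_0\ge1$. Work on the event $\sup_j|\hat\theta_j-\theta_j|\le\hat z/6$, whose probability tends to 1.

A finite estimated block $\{a,\ldots,b\}$ has $d_b\ge2\hat z/3$, and $d_i\le4\hat z/3\le2d_b$ for $a\le i<b$. Applying the spacing condition to the first $i\ge a$ with $d_i>0$ gives $\theta_a\le C_0\theta_b$. Also $\hat z/6\le d_b/4\le\theta_b/4$. So on this block
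$$
\tilde\theta_j/\hat\theta_j\le\hat\theta_a/\hat\theta_b\le(4C_0+1)/3\le2C_0 .
$$

Write the final estimated block as $\{t+1,t+2,\ldots\}$. By (2.3), $t\to\infty$ in probability. Also $t=o_p(n)$, since $t\hat z\le\operatorname{tr}\widehat K$. Thus
$$
n\tilde\theta_{t+1}=\frac{n}{n-1-t}\sum_{j>t}\hat\theta_j=o_p(1).
$$
This proves (3.3) with $C=2C_0$.

**Part (b).** Put $\delta_b=4^{-b^2}$ for $b\ge1$. Let the eigenvalues come in groups, the $b$th consisting of $l\delta_b$ for $l=4^b,4^b-1,\ldots,2$. Every eigenvalue in a later group is at most $\delta_b/4$. The eigenvalues are therefore simple, and they are summable.

Let $X=\sum_j\xi_j\psi_j$, where $\psi_j(u)=2^{1/2}\cos(j\pi u)$ and the $\xi_j$ are independent and symmetric with variances $\theta_j$. Give the last score in group $b$ a three-point law with $\operatorname{var}(\xi_j^2)=2^{-b}$, and let all other scores be normal. Then $\sup|K|\le2\sum_j\theta_j$, and
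$$
E\{X(u)^4\}\le4\sum_jE\xi_j^4+12\Bigl(\sum_j\theta_j\Bigr)^2<\infty .
$$
The infinitely many normal coordinates ensure that $r=n-1$ almost surely.

First use the fixed threshold $3\delta_b/2$, and let $s$ be the last index in group $b$. Almost surely, for large $n$, the indices before group $b$ are singletons, group $b$ is one block, and all indices beyond $s$ form the final block. Hence for $j\le s$ the ratio $\tilde\theta_j/\hat\theta_j$ converges to a constant $c_j$, and $c_s=(4^b+2)/4$. As at (4.5), $\hat\xi_{ij}^2\approx\xi_{ij}^2$ for $j\le s$.

Since $r=n-1$, adjoining a constant unit column to the matrix used for (2.2) makes it orthogonal. The left side of (2.2) therefore equals $n-1$, and
$$
\sum_{j>s}\tilde\xi_{ij}^2=\tilde\theta_{s+1}\Bigl(n-1-\sum_{j\le s}\hat\xi_{ij}^2/\hat\theta_j\Bigr)\approx(n-1)\tilde\theta_{s+1},
$$
because $\tilde\theta_{s+1}=O(n^{-1})$. The right side is bounded and does not depend on $i$, so it contributes nothing to $G$. By (4.3),
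$$
M_0^*=G\Bigl[\sum_{j\le s}c_j\xi_{ij}^2\Bigr]+o_p(1).
$$
This converges in law to $N(0,\sigma_b^2)$, both conditionally and unconditionally. By independence of the scores, $\sigma_b^2\ge c_s^2\,2^{-b}\ge8^b/16$.

We can therefore choose $n_1<n_2<\cdots$ so that, for $n\ge n_b$, we have $n^{1/2}\delta_b\ge b$ and, with threshold $3\delta_b/2$,
$$
P(|M_0^*|\le b)\le b/\sigma_b .
$$
Set $\hat z=3\delta_b/2$ for $n_b\le n<n_{b+1}$. Then $\hat z\to0$ and $n^{1/2}\hat z\to\infty$, so this is a threshold diagnostic. Since $b/\sigma_b\to0$, we have $|M_0^*|\to\infty$ in probability. ∎
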